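\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Quantum discord and the data-hiding one-time pad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the conditional quantum one-time pad: Alice and Bob share many copies
of a finite-dimensional state $\rho_{ABE}$, Alice sends a ciphertext over an
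ideal quantum channel of unrestricted size, and the adversary has both tapped
the channel and entered the sector $E$ of Bob's laboratory. These two
intrusions happen in different places. We determine the optimal rate of secret
communication when the two intruders share no extra entanglement and can
exchange only classical messages, in any number and in both directions. It
equals the conditional quantum mutual information $I(A;B|E)$ plus the
regularized quantum discord of $\rho_{AE}$, measured on $E$. When the whole
laboratory is compromised, the task is quantum data hiding. In this model,
regularized discord is therefore exactly the number of bits per copy that a
state can hide. No regularization is needed for separable states, an ensemble
hides precisely the gap between its Holevo information and its accessible
information, and every state with nonzero discord hides data at a positive
rate. The proof combines a random encoding into a larger space with the
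recently established strong converse for entanglement cost. We also find the
capacity when the shared state is replaced by a noisy channel and, for pure
states, the capacity for scrambling a message between two parties who
communicate classically and at a limited quantum rate.
\end{abstract}
\maketitle

\textit{Introduction}---This paper identifies the regularized quantum discord
as the capacity of a cryptographic task, which we call the data-hiding one-time
pad. We start from the model of Sharma, Wakakuwa, and Wilde \cite{SWW}. Alice
holds the $A$ systems of $\rho_{ABE}^{\otimes n}$ and Bob the $BE$ systems. She
encodes a message into a ciphertext $A'$ and sends it to him over an ideal
quantum channel. It was proved in \cite{SWW}, extending \cite{SW06}, that
$I(A;B|E)_\rho$ bits per copy can be protected from an adversary who holds $A'$
and $E^n$ together (see \cite{BO12,Wak22} for related models).

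To hold these systems together, the adversary must carry quantum information
between the channel and Bob's laboratory. We ask what happens if she cannot.
She then acts through two agents, a \emph{wiretapper} who seizes $A'$ and an
\emph{insider} who controls $E^n$. Both have unlimited quantum memory and
computing power and know the code, but they are limited to local operations and
classical communication (LOCC). We require that
\begin{enumerate}
\item a joint measurement of $A'B^nE^n$ recovers the message with high
probability, and
\item no LOCC protocol of the two agents can tell any two messages apart.
\end{enumerate}
For every finite-dimensional state, we prove that the optimal rate is
\begin{equation}
I(A;B|E)_\rho+D^\infty(A|E)_\rho. \label{eq:main}
\end{equation}
Here the discord \cite{OZ01,HV01} and its regularization are
\begin{align}
D(A|E)_\rho&\equiv I(A;E)_\rho-\max_{\cM_{E\to Y}}I(A;Y)_{\cM(\rho)},\\
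D^\infty(A|E)_\rho&\equiv\lim_{n\to\infty}\tfrac1n D(A^n|E^n)_{\rho^{\otimes n}},
\end{align}
with the maximum taken over all measurements of $E$. The limit exists by
subadditivity. If $B$ is trivial, so that the insider controls the entire
laboratory, then \eqref{eq:main} is the regularized discord alone.

That case is quantum data hiding \cite{DLT02} with a noisy resource. Data can
be hidden in separable states \cite{EW02}, noiseless systems hide one bit per
pair of qubits \cite{HLSW04}, and the best concealment of one bit in a given
dimension is well understood \cite{LPW18,Li26}. Much less is known about rates
in the presence of noise. The closest work is that of Lupo, Wilde, and Lloyd
\cite{LWL16}, who gave an upper bound for broadcast channels and a lower bound
for those preserving the maximally mixed state. Their bounds do not meet in
general. To our knowledge, \eqref{eq:main} is the first exact data-hiding
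capacity that applies to an arbitrary noisy resource. The ideal channel for the
ciphertext, which belongs to the one-time pad model, is essential to our proof.

Discord is a much-studied measure of non-classical correlation that can be
nonzero without entanglement \cite{Modi12}. It has been interpreted through the
cost of state merging \cite{Cav11,MD11}, as the advantage gained by locking
\cite{Boixo11}, and as the advantage of coherent over incoherent decoding
\cite{Gu12}. Discord-like quantities also limit the quality of a hiding pair of
states \cite{PNC14}. Our result shows that discord suffices for hiding, and that
its regularization is the optimal rate against adversaries who interact without
limit.

The value \eqref{eq:main} has a simple explanation. If the insider measures
first and reports an outcome $Y$, then the wiretapper is the eavesdropper of a
conditional one-time pad, and Alice can protect about $I(A^n;B^nE^n)-I(A^n;Y)$
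bits. The difficulty is communication in the other direction, since the
wiretapper can inspect the ciphertext and tell the insider what to measure. For
example, if $A$ is classical then the code of \cite{SWW} produces a classical
ciphertext, which she can simply read out to him. We defeat all such attacks
with a random channel whose output may be much larger than its input. Our
tools are Gaussian concentration with a net argument, in the manner of
\cite{HLSW04}, noisy dense coding \cite{HHHLT01}, the Koashi--Winter identity
\cite{KW04}, and the strong converse for entanglement cost, recently proved in
\cite{SC1,SC2,SC3}. The optimality proof for states adapts that of \cite{SWW}.

We next define the task, state the main result, and sketch the code. We then
treat noisy channels, quantum communication between the adversaries, and
information scrambling. Complete proofs are in the supplementary material.

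\textit{Data-hiding one-time pad}---All systems are finite-dimensional, and we
use the notation of \cite{W15book}. An $(n,M,\varepsilon,\delta)$ protocol
consists of encoding channels $\cE^m_{A^n\to A'}$, for $m\in\{1,\dots,M\}$, and
a decoding measurement $\{\Lambda^m\}_m$ on $A'B^nE^n$. The size of $A'$ is
unrestricted. With $\omega^m\equiv\cE^m(\rho_{ABE}^{\otimes n})$, the protocol
is $\varepsilon$-reliable if
\begin{equation}
\forall m:\ \tr\{\Lambda^m\omega^m\}\geq1-\varepsilon. \label{eq:rel}
\end{equation}
It is $\delta$-secure against a class of measurements on $A'E^n$ if there is a
state $\sigma_{A'E^n}$ such that every measurement $\{T_y\}_y$ in the class
obeys
\begin{equation}
\forall m:\ \frac12\sum_y\left|\tr\{T_y(\omega^m_{A'E^n}-\sigma_{A'E^n})\}\right|
\leq\delta. \label{eq:sec}
\end{equation}
As in \cite{HLSW04}, the attack may thus be tailored to the messages under
test. The criterion of \cite{LWL16}, which averages over messages for a fixed
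measurement, is weaker.

We consider three nested classes. In a \emph{one-way} attack, the insider
measures $E^n$ and sends the outcome to the wiretapper, who then measures $A'$.
An \emph{LOCC} attack has any number of rounds. In a \emph{separable} attack,
each $T_y$ is any separable operator across $A':E^n$. A rate $R$ is achievable
if there are protocols with $\varepsilon,\delta\to0$ and
$\liminf_n\frac1n\log_2M\geq R$. The capacity is the supremum of such rates.

\begin{theorem}\label{thm:main}
For every state $\rho_{ABE}$, the capacities against one-way, LOCC, and
separable attacks all equal $I(A;B|E)_\rho+D^\infty(A|E)_\rho$. Every smaller
rate is achievable with $\varepsilon$ and $\delta$ exponentially small in $n$
and with $|A'|\leq|A|^{2n}$.
\end{theorem}

When $B$ is trivial, we call this number the hiding capacity of $\rho_{AE}$.
Known properties of discord then give the following.

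\begin{corollary}\label{cor}
(i) The hiding capacity of a separable state is $D(A|E)_\rho$. For
$\sum_xp(x)\proj{x}_A\otimes\rho^x_E$, it is the Holevo information of the
ensemble minus its accessible information.

(ii) The hiding capacity of any state is positive if and only if
$D(A|E)_\rho>0$.

(iii) The hiding capacity of the Choi state of a depolarizing channel or a
qubit Pauli channel is the entanglement-assisted classical capacity of that
channel minus its classical capacity.
\end{corollary}

For example, the four BB84 states have Holevo information $1$ and accessible
information $1/2$ \cite{DHLST04}. If Alice has left $n$ random BB84 qubits in a
fully compromised laboratory and remembers which they are, then she can later
hide $n/2-o(n)$ bits, and this rate is optimal.

\textit{Achievability for the data-hiding one-time pad}---Let $F$ purify
$\rho_{ABE}$. Rank-one measurements of $E^n$ correspond to pure-state
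decompositions of $\rho_{ABF}^{\otimes n}$. It follows \cite{KW04} that
\eqref{eq:main} equals
\begin{equation}
E_C(A:BF)-H(A|BE), \label{eq:ec}
\end{equation}
where $E_C$ is the entanglement cost. Choose $\log_2t$ slightly below
$nE_C(A:BF)$. The strong converse for entanglement cost implies that, whatever
the insider measures, he almost always leaves $A^n$ in a state with negligible
weight on every subspace of dimension less than $t$.

Alice applies a random isometry from $A^n$ to $A'$ and a discarded system of
dimension $K$, where $d\equiv|A'|$ and $d/K\approx t$. Call the resulting
channel $\cE$. We show that for \emph{every} unit vector $\ket u_{A'}$,
including those chosen with knowledge of $\cE$,
\begin{equation}
\cE^\dagger(\proj u)\geq\frac{1-o(1)}{d}\,(I-\Pi_u), \label{eq:flat}
\end{equation}
where $\Pi_u$ is a projector of rank less than $t$. The wiretapper may steer
this exceptional subspace by her choice of $u$, but the insider cannot
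concentrate $A^n$ in it.

Hence the outcomes of a separable measurement are, up to a small total deficit,
at least as likely for $\cE(\rho_{AE}^{\otimes n})$ as for
$\pi_{A'}\otimes\rho_E^{\otimes n}$, with $\pi$ maximally mixed. Since both
distributions are normalized, they are close. We never bound the probability of
an individual outcome from above. Such a bound would have to cover the most
favorable postselection for the insider, whereas the deficit is controlled by
his average outcome.

Unitaries on $A'$ preserve this security, so Alice can use them to carry the
message. Dense coding transmits about $\log_2(d/K)-nH(A|BE)$ bits, which gives
\eqref{eq:ec}.

\textit{Data hiding over a noisy channel}---Suppose now that no state is
shared, and that a channel $\cN_{S\to BE}$ leads from Alice to Bob's
laboratory. For each message she prepares an arbitrary state of $A'S^n$. She
sends $S^n$ through $\cN^{\otimes n}$ and $A'$ through the ideal channel. The
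requirements remain \eqref{eq:rel} and \eqref{eq:sec}.

\begin{theorem}\label{thm:channel}
For every channel $\cN_{S\to BE}$ and each of the three classes of attacks, the
capacity equals
\begin{equation}
\max_{\phi_{AS}}\left[I(A;B|E)_{\cN(\phi)}+D^\infty(A|E)_{\cN(\phi)}\right],
\end{equation}
where $\phi_{AS}$ ranges over pure states with $|A|=|S|$.
\end{theorem}

When $B$ is trivial, this capacity is positive exactly when $\cN$ has two
outputs that do not commute. For an entanglement-breaking channel it is
$\max_\phi D(A|E)_{\cN(\phi)}$, and for a depolarizing channel it is the
difference of capacities in Corollary~\ref{cor}(iii).

\textit{Generalizations}---Property \eqref{eq:flat} does not refer to the
shared state, so one code can protect against several insiders. Let Bob's
laboratory consist of sectors $B_1,\dots,B_\ell$, and let the insider control
an unknown one of the subsets $\mathcal B_1,\dots,\mathcal B_p$. The capacity
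is then
\begin{equation}
\min_i\left[I(A;\mathcal B_i^c|\mathcal B_i)_\rho
+D^\infty(A|\mathcal B_i)_\rho\right], \label{eq:many}
\end{equation}
where $\mathcal B_i^c$ denotes the remaining sectors.

The method also tolerates some quantum communication. By a \emph{$Q$-limited}
attack we mean LOCC together with at most $nQ$ transmitted qubits in total,
sent in either direction. We use this notion to strengthen the information
scrambling task of \cite{SWW}. In that task, Bob holds $B^n$, Eve holds $E^n$,
and either of them may receive $A'$. A joint measurement must reveal the
message, while neither party alone may learn anything. We now demand
\eqref{eq:sec}, for the states of $A'B^nE^n$, against all $Q$-limited attacks
across $A'B^n:E^n$ and across $A'E^n:B^n$.

\begin{theorem}\label{thm:Q}
Let $Q\geq0$.

(i) For every $\rho_{ABE}$, the data-hiding one-time pad achieves the rate
$I(A;B|E)_\rho+\max\{D^\infty(A|E)_\rho-Q,0\}$ against $Q$-limited attacks.

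(ii) For a pure state $\psi_{ABE}$, the scrambling capacity against
$Q$-limited attacks is
\begin{equation}
\max\big\{H(A)-\max\{H(B),H(E)\}-Q,\ 0\big\}. \label{eq:scr}
\end{equation}
\end{theorem}

Without any communication, the scrambling capacity of a pure state is
$H(A)-|H(B)-H(E)|$ \cite{SWW}. Until the capacity reaches zero, a classical
link between Bob and Eve therefore costs Alice exactly $\min\{H(B),H(E)\}$ bits
per copy, and each qubit they exchange costs her one more bit.

\textit{Conclusion}---Restricting the adversaries of a conditional one-time pad
to a classical link raises its capacity by exactly the regularized discord.
This gives discord a meaning as a data-hiding capacity, and it shows that
interaction between the adversaries does not lower the optimal rate. We have
not determined the capacities in Theorem~\ref{thm:Q} for general mixed states,
nor the shortest ciphertext that attains \eqref{eq:main}. Our code is random,
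and an efficient construction would be of interest.

\begin{thebibliography}{99}
\bibitem{SWW} K. Sharma, E. Wakakuwa, and M. M. Wilde, Conditional quantum
one-time pad, Phys. Rev. Lett. \textbf{124}, 050503 (2020), arXiv:1703.02903.
\bibitem{SW06} B. Schumacher and M. D. Westmoreland, Phys. Rev. A \textbf{74},
042305 (2006).
\bibitem{BO12} F. G. S. L. Brand\~ao and J. Oppenheim, Phys. Rev. Lett.
\textbf{108}, 040504 (2012).
\bibitem{Wak22} E. Wakakuwa, Quantum multiple-access one-time pad,
arXiv:2208.12016.
\bibitem{OZ01} H. Ollivier and W. H. Zurek, Phys. Rev. Lett. \textbf{88},
017901 (2001).
\bibitem{HV01} L. Henderson and V. Vedral, J. Phys. A \textbf{34}, 6899 (2001).
\bibitem{DLT02} D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, IEEE Trans.
Inf. Theory \textbf{48}, 580 (2002).
\bibitem{EW02} T. Eggeling and R. F. Werner, Phys. Rev. Lett. \textbf{89},
097905 (2002).
\bibitem{HLSW04} P. Hayden, D. Leung, P. W. Shor, and A. Winter, Commun. Math.
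Phys. \textbf{250}, 371 (2004).
\bibitem{LPW18} L. Lami, C. Palazuelos, and A. Winter, Ultimate data hiding in
quantum mechanics and beyond, arXiv:1703.03392.
\bibitem{Li26} Z. Li, On optimal quantum data hiding and maximal separable
ball, arXiv:2608.06308.
\bibitem{LWL16} C. Lupo, M. M. Wilde, and S. Lloyd, Quantum data hiding in the
presence of noise, arXiv:1507.06038.
\bibitem{Modi12} K. Modi, A. Brodutch, H. Cable, T. Paterek, and V. Vedral,
Rev. Mod. Phys. \textbf{84}, 1655 (2012).
\bibitem{Cav11} D. Cavalcanti \textit{et al.}, Phys. Rev. A \textbf{83}, 032324
(2011).
\bibitem{MD11} V. Madhok and A. Datta, Phys. Rev. A \textbf{83}, 032323 (2011).
\bibitem{Boixo11} S. Boixo \textit{et al.}, Quantum locking of classical
correlations and quantum discord of classical-quantum states, arXiv:1105.2768.
\bibitem{Gu12} M. Gu \textit{et al.}, Nat. Phys. \textbf{8}, 671 (2012).
\bibitem{PNC14} M. Piani, V. Narasimhachar, and J. Calsamiglia, Quantumness of
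correlations, quantumness of ensembles and quantum data hiding,
arXiv:1405.1640.
\bibitem{HHHLT01} M. Horodecki, P. Horodecki, R. Horodecki, D. Leung, and
B. Terhal, Quantum Inf. Comput. \textbf{1}(3), 70 (2001).
\bibitem{KW04} M. Koashi and A. Winter, Phys. Rev. A \textbf{69}, 022309
(2004).
\bibitem{SC1} \textit{Correlations do not decrease entanglement cost},
arXiv:2612.27106, Theorem 8.
\bibitem{SC2} \textit{A marginal bound on entanglement cost and classical
capacity}, arXiv:2612.24962, Theorem 3.1.
\bibitem{SC3} \textit{All about entanglement cost}, arXiv:2612.27193,
Section S4.3.
\bibitem{W15book} M. M. Wilde, \textit{Quantum Information Theory}, 2nd ed.
(Cambridge University Press, 2017).
\bibitem{DHLST04} D. P. DiVincenzo, M. Horodecki, D. W. Leung, J. A. Smolin,
and B. M. Terhal, Phys. Rev. Lett. \textbf{92}, 067902 (2004).
\bibitem{Kre95} I. Kremer, \textit{Quantum Communication}, Master's thesis,
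Hebrew University of Jerusalem (1995).
\bibitem{HHT01} P. M. Hayden, M. Horodecki, and B. M. Terhal, J. Phys. A
\textbf{34}, 6891 (2001).
\bibitem{HN03} M. Hayashi and H. Nagaoka, IEEE Trans. Inf. Theory \textbf{49},
1753 (2003).
\bibitem{Win16} A. Winter, Commun. Math. Phys. \textbf{347}, 291 (2016).
\bibitem{DW04} I. Devetak and A. Winter, IEEE Trans. Inf. Theory \textbf{50},
3183 (2004).
\bibitem{King} C. King, J. Math. Phys. \textbf{43}, 4641 (2002); IEEE Trans.
Inf. Theory \textbf{49}, 221 (2003).
\bibitem{CFS02} C. M. Caves, C. A. Fuchs, and R. Schack, J. Math. Phys.
\textbf{43}, 4537 (2002).
\bibitem{SVW05} J. A. Smolin, F. Verstraete, and A. Winter, Phys. Rev. A
\textbf{72}, 052317 (2005).
\bibitem{SLA15} A. Streltsov, S. Lee, and G. Adesso, Phys. Rev. Lett.
\textbf{115}, 030505 (2015).
\end{thebibliography}

\onecolumngrid
\appendix
\vspace{0.4in}
\begin{center}{\Large\bf Supplementary material}\end{center}

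\section{Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ for the operator, trace,
and Hilbert--Schmidt norms. For $X\geq0$, let $\|X\|_{(r)}$ be the sum of its
$r$ largest eigenvalues, with $\|X\|_{(0)}=0$. This is the maximum of
$\tr\{\Pi X\}$ over projectors of rank at most $r$, and so
$\|X+X'\|_{(r)}\leq\|X\|_{(r)}+\|X'\|_{(r)}$.

\subsection{Measurements of bounded Schmidt rank}

\begin{definition}
A measurement on a bipartite system is an $s$-measurement if each of its
elements is a finite sum of operators $\proj w$, with every $\ket w$ of Schmidt
rank at most $s$.
\end{definition}

The $1$-measurements are the separable ones. Local unitaries map
$s$-measurements to $s$-measurements.

An LOCC protocol with at most $q$ transmitted qubits implements a
$2^q$-measurement, by the following standard argument \cite{Kre95}. Refine all
local instruments to single Kraus operators, and finish by measuring each
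laboratory in an orthonormal basis. Each complete history defines a linear
functional $\bra w$ on the input. Inserting $I=\proj0+\proj1$ on every
transmitted qubit writes $\bra w$ as a sum of at most $2^q$ product
functionals. Limits of such protocols are covered too, because the cone
generated by these operators $\proj w$ is closed.

\subsection{Discord and entanglement cost}

Let $\ket\psi_{AEF'}$ purify $\rho_{AE}$. The Koashi--Winter identity
\cite{KW04} says that $\min_{\cM_{E\to Y}}H(A|Y)$ is the entanglement of
formation of $\psi_{AF'}$. Its regularization is the entanglement cost
\cite{HHT01}, and hence
\begin{equation}
D^\infty(A|E)_\rho=E_C(A:F')_\psi-H(A|E)_\rho. \label{eq:KW}
\end{equation}
Taking $F'=BF$ shows that \eqref{eq:main} equals \eqref{eq:ec}.

A state has Schmidt number at most $r$ if it is a mixture of pure states of
Schmidt rank at most $r$. LOCC can prepare any such state from
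$\lceil\log_2r\rceil$ Bell pairs. The exponential strong converse for
entanglement dilution therefore takes the following form.

\begin{lemma}[\cite{SC1,SC2,SC3}]\label{lem:sc}
Let $0\leq R<E_C(A:F')_\psi$. There is $c>0$ such that, for all large $n$,
every state $\tau$ of $A^nF'^n$ with Schmidt number at most $2^{nR}$ satisfies
$\big\|\sqrt\tau\sqrt{\psi_{AF'}^{\otimes n}}\big\|_1^2\leq2^{-cn}$.
\end{lemma}

The next quantity measures how well the insider can concentrate $A$ in $r$
dimensions.

\begin{definition}
For an integer $r\geq0$, let
\begin{equation}
\beta_r(\rho_{AE})\equiv\sup\sum_y\big\|\tr_A\{\proj{\psi_y}\}\big\|_{(r)},
\qquad\ket{\psi_y}_{AF'}\equiv\bra{e_y}_E\ket\psi_{AEF'},
\end{equation}
where the supremum is over finite families of vectors with
$\sum_y\proj{e_y}=I_E$. In particular, $\beta_0=0$.
\end{definition}

\begin{lemma}\label{lem:beta}
With $R$ and $c$ as in Lemma~\ref{lem:sc}, we have
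$\beta_r(\rho_{AE}^{\otimes n})\leq2^{-cn}$ for all large $n$ and all
$r\leq2^{nR}$.
\end{lemma}

\begin{proof}
Fix a family $\{e_y\}$ on $E^n$. Let $\ket{\psi'_y}$ keep the $r$ largest terms
in the Schmidt decomposition of $\ket{\psi_y}$. The sum to be bounded is
$b=\sum_y\|\psi'_y\|^2=\sum_y\langle\psi_y|\psi'_y\rangle$, and we may assume
$b>0$. The state $\tau=b^{-1}\sum_y\proj{\psi'_y}$ has Schmidt number at most
$r$. The vectors $b^{-1/2}\sum_y\ket{\psi'_y}\ket y$ and
$\sum_y\ket{\psi_y}\ket y$ purify $\tau$ and $\psi_{AF'}^{\otimes n}$, and their
overlap is $\sqrt b$. Uhlmann's theorem and Lemma~\ref{lem:sc} give
$b\leq2^{-cn}$.
\end{proof}

\subsection{Nets and Gaussian tails}

For $\eta\in(0,1)$, the isometries from $\mathbb C^p$ to $\mathbb C^q$ contain
an $\eta$-net, in operator norm, with at most $(3/\eta)^{2pq}$ elements. This is
the usual volume bound for a subset of the unit ball in real dimension $2pq$.

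Let $X$ be the sum of the squared moduli of $N$ independent standard complex
Gaussian variables, so that $\mathbb E\,e^{\lambda X}=(1-\lambda)^{-N}$ for
$\lambda<1$. For $\gamma\in(0,1)$, the Chernoff bound gives
\begin{equation}
\Pr\{X\leq(1-\gamma)N\}\leq e^{-N\gamma^2/2},\qquad
\Pr\{X\geq(1+\gamma)N\}\leq e^{-N\gamma^2/4}. \label{eq:tails}
\end{equation}

\section{Achievability for the data-hiding one-time pad}

\subsection{The encoding isometry}

Let $V:\mathbb C^a\to\mathbb C^d\otimes\mathbb C^K$ be linear, and let
$U:\mathbb C^s\to\mathbb C^d$ be an isometry with columns $\ket{u_j}$. Define
\begin{equation}
V_U:\mathbb C^a\otimes\mathbb C^s\to\mathbb C^K,\qquad
V_U(\ket x\otimes\ket j)\equiv(\bra{u_j}\otimes I)V\ket x.
\end{equation}
For $s=1$, the operator $V_U^\dagger V_U$ is the left side of \eqref{eq:flat}.

\begin{lemma}\label{lem:iso}
Let $a,t,s,K$ be positive integers and $\gamma\in(0,1/8]$. Put $d=at$ and
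$L=\ln(24\sqrt{ad}/\gamma)$. Suppose that $s\leq d$ and
$K\geq10\,asL/\gamma^2$. Then there is an isometry
$V:\mathbb C^a\to\mathbb C^d\otimes\mathbb C^K$ such that, for every isometry
$U:\mathbb C^s\to\mathbb C^d$, at most $t-1$ eigenvalues of $V_U^\dagger V_U$
are smaller than $(1-7\gamma)/d$.
\end{lemma}

\begin{proof}
We may assume $t\leq as$, since otherwise any isometry will do. Let
$G:\mathbb C^a\to\mathbb C^d\otimes\mathbb C^K$ have independent standard
complex Gaussian entries. The matrix $\Sigma=G^\dagger G$ is almost surely
invertible, and we take $V=G\Sigma^{-1/2}$.

\emph{Normalization.} Take a $\gamma$-net of unit vectors in $\mathbb C^a$, of
size at most $(3/\gamma)^{2a}\leq e^{2aL}$. By \eqref{eq:tails} and
$Kd\gamma^2/4\geq5aL/2$, all its vectors obey $\|Gx\|^2\leq(1+\gamma)Kd$, except
with probability $e^{-aL/2}$. In that event,
\begin{equation}
\|\Sigma\|\leq\frac{(1+\gamma)Kd}{(1-\gamma)^2}\leq\frac{Kd}{1-3\gamma},\qquad
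\|G\|_2^2\leq a\|\Sigma\|\leq2aKd. \label{eq:norm}
\end{equation}

\emph{A lower bound on all $t$-dimensional subspaces.} Rearrange the entries of
$G$ into $\widetilde G:\mathbb C^a\otimes\mathbb C^d\to\mathbb C^K$, with
$\widetilde G(\ket i\otimes\ket l)=(\bra l\otimes I)G\ket i$. Then
$G_U=\widetilde G(I\otimes\overline U)$, where the bar denotes complex
conjugation. For an isometry $Z:\mathbb C^t\to\mathbb C^a\otimes\mathbb C^s$,
the product $(I\otimes\overline U)Z$ is an isometry. Thus, for fixed $U$ and
$Z$, the matrix $G_UZ$ has $Kt$ independent standard complex Gaussian entries.

Put $\eta=\gamma/(8\sqrt{ad})$, so that $L=\ln(3/\eta)$, and choose $\eta$-nets
for $U$ and for $Z$. There are at most $(3/\eta)^{2sd+2ast}=e^{4sdL}$ pairs. By
\eqref{eq:tails} and $Kt\gamma^2/2\geq5sdL$, all pairs obey
$\|G_UZ\|_2^2\geq(1-\gamma)Kt$, except with probability $e^{-sdL}$. Since
$L>5$, the two failure probabilities sum to less than one. Fix $G$ for which
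both events hold and $\Sigma$ is invertible.

Moving an arbitrary pair $(U,Z)$ to a nearest pair in the nets changes $G_UZ$
by at most $2\eta\|G\|_2\leq\gamma\sqrt K$ in Hilbert--Schmidt norm. Therefore
\begin{equation}
\|G_UZ\|_2^2\geq\big(\sqrt{1-\gamma}-\gamma\big)^2Kt\geq(1-4\gamma)Kt
\quad\text{for all }U,Z. \label{eq:allUZ}
\end{equation}

\emph{Counting eigenvalues.} Suppose that some $V_U^\dagger V_U$ has $t$
eigenvalues below $(1-7\gamma)/d$. Let $z\neq0$ lie in the span of the
corresponding eigenvectors, and put $z'=(\Sigma^{-1/2}\otimes I)z$. Since
$V_U=G_U(\Sigma^{-1/2}\otimes I)$, the bound \eqref{eq:norm} gives
\begin{equation}
\|G_Uz'\|^2<\frac{1-7\gamma}{d}\|z\|^2
\leq\frac{1-7\gamma}{1-3\gamma}K\|z'\|^2\leq(1-4\gamma)K\|z'\|^2.
\end{equation}
The vectors $z'$ span a $t$-dimensional subspace, and an isometry $Z$ onto it
contradicts \eqref{eq:allUZ}.
\end{proof}

\subsection{Security}

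\begin{lemma}\label{lem:hide}
Let $V$ be as in Lemma~\ref{lem:iso}, with $A=\mathbb C^a$ and
$A'=\mathbb C^d$, and let $\cE(\cdot)=\tr_{\mathbb C^K}\{V(\cdot)V^\dagger\}$.
For every state $\theta_{AE}$ and every $s$-measurement $\{T_y\}$ on $A':E$,
\begin{equation}
\frac12\sum_y\big|\tr\{T_y(\cE(\theta_{AE})-\pi_{A'}\otimes\theta_E)\}\big|
\leq7\gamma+\beta_{t-1}(\theta_{AE}).
\end{equation}
\end{lemma}

\begin{proof}
Refining the measurement can only increase the left side. We may thus assume
that $T_y=\proj{w_y}$, with
$\ket{w_y}=\sum_{j=1}^s\ket{u_{y,j}}\otimes\ket{e_{y,j}}$. Here the vectors
$u_{y,j}$ are the columns of an isometry $U_y$, and some $e_{y,j}$ may vanish.
Tracing $\sum_yT_y=I$ over $A'$ gives
\begin{equation}
\frac1d\sum_{y,j}\proj{e_{y,j}}=I_E. \label{eq:povm}
\end{equation}
Let $\ket\psi_{AEF'}$ purify $\theta_{AE}$, and set
\begin{equation}
\ket{\psi_{y,j}}_{AF'}=\bra{e_{y,j}}_E\ket\psi,\qquad
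\ket{\xi_y}=\sum_j\ket{\psi_{y,j}}\otimes\ket j .
\end{equation}
The probabilities of $y$ for $\cE(\theta_{AE})$ and for
$\pi_{A'}\otimes\theta_E$ are, respectively,
\begin{equation}
p(y)=\|(V_{U_y}\otimes I_{F'})\xi_y\|^2,\qquad q(y)=\frac1d\|\xi_y\|^2.
\end{equation}
By Lemma~\ref{lem:iso}, there is a projector $\Pi_y$ on $A\otimes\mathbb C^s$,
of rank at most $t-1$, such that
$V_{U_y}^\dagger V_{U_y}\geq(1-7\gamma)(I-\Pi_y)/d$. Consequently,
\begin{equation}
q(y)-p(y)\leq7\gamma\,q(y)+\frac1d\bra{\xi_y}\Pi_y\ket{\xi_y}.
\label{eq:deficit}
\end{equation}
The marginals of $\xi_y$ on $A\otimes\mathbb C^s$ and on $F'$ have the same
nonzero eigenvalues, and the latter is $\sum_j\tr_A\{\proj{\psi_{y,j}}\}$. Hence
\begin{equation}
\frac1d\sum_y\bra{\xi_y}\Pi_y\ket{\xi_y}
\leq\frac1d\sum_{y,j}\big\|\tr_A\{\proj{\psi_{y,j}}\}\big\|_{(t-1)}
\leq\beta_{t-1}(\theta_{AE}),
\end{equation}
where the last step uses \eqref{eq:povm}. Finally, $p$ and $q$ are probability
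distributions, so $\frac12\sum_y|p(y)-q(y)|=\sum_y\max\{q(y)-p(y),0\}$. Summing
the nonnegative right side of \eqref{eq:deficit} proves the claim.
\end{proof}

\subsection{The code}

\begin{proposition}\label{prop:code}
Fix $\rho_{ABE}$ and $\zeta>0$. There is $c>0$ such that the following holds for
all large $n$. Let $s$ and $t\leq|A|^n$ be positive integers for which
\begin{equation}
M=\Big\lfloor\frac ts\,2^{-n[H(A|BE)_\rho+5\zeta]}\Big\rfloor\geq1.
\end{equation}
Then there is a $2^{-cn}$-reliable protocol for $\rho_{ABE}^{\otimes n}$, with
$M$ messages and $|A'|=|A|^nt$, whose encodings satisfy
\begin{equation}
\frac12\sum_y\big|\tr\{T_y(\cE^m(\theta)-\pi_{A'}\otimes\theta_{E'})\}\big|
\leq7\cdot2^{-n\zeta}+\beta_{t-1}(\theta) \label{eq:universal}
\end{equation}
for every $m$, every system $E'$, every state $\theta_{A^nE'}$, and every
$s$-measurement $\{T_y\}$ on $A':E'$.
\end{proposition}

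\begin{proof}
Put $a=|A|^n$, $d=at$, $\gamma=2^{-n\zeta}$, and
$K=\lceil10\,asL/\gamma^2\rceil$. Then $L=O(n)$ and
$K/d\leq11L\,2^{2n\zeta}s/t$. No Schmidt rank across $A':E'$ exceeds $d$, so we
may take $V$ and $\cE$ from Lemmas~\ref{lem:iso} and \ref{lem:hide} with
$\min\{s,d\}$ in place of $s$. The encodings are
$\cE^m(\cdot)=W_m\cE(\cdot)W_m^\dagger$, with $W_m$ a unitary on $A'$. Since
$W_m$ preserves both $\pi_{A'}$ and the class of $s$-measurements,
\eqref{eq:universal} holds for any choice of these unitaries.

It remains to choose them so that Bob can decode. Let $\ket\Psi$ be the $n$-fold
tensor power of a purification $\psi_{ABEF}$ of $\rho_{ABE}$. Let $P$ and $P'$
be typical projectors on $B^nE^n$ and $F^n$ \cite{W15book}, chosen so that
\begin{equation}
P\rho_{BE}^{\otimes n}P\leq2^{-n[H(BE)-\zeta]}P,\qquad
\tr P'\leq2^{n[H(ABE)+\zeta]}.
\end{equation}
For $\ket g=(P\otimes P')\ket\Psi$, the number $\nu\equiv\|\Psi-g\|^2$ is
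exponentially small in $n$. Let $\Gamma$ project onto the support of the
marginal of $V\ket g$ on $A'B^nE^n$. Then $\Gamma V\ket g=V\ket g$,
$\Gamma\leq I_{A'}\otimes P$, and $\tr\Gamma\leq K\tr P'$. With
$\omega=\cE(\rho_{ABE}^{\otimes n})$, it follows that
\begin{equation}
\tr\{(I-\Gamma)\omega\}\leq\nu,\qquad
\tr\{\Gamma(\pi_{A'}\otimes\rho_{BE}^{\otimes n})\}
\leq\frac Kd\,2^{n[H(A|BE)+2\zeta]}.
\end{equation}

Draw $2M$ independent, uniformly random Heisenberg--Weyl unitaries $W_m$ on
$A'$, so that
$\mathbb E\,W_m\omega W_m^\dagger=\pi_{A'}\otimes\rho_{BE}^{\otimes n}$. Bob
uses the square-root measurement of the projectors
$\Gamma_m=W_m\Gamma W_m^\dagger$. The Hayashi--Nagaoka inequality \cite{HN03}
gives $I-\Lambda^m\leq2(I-\Gamma_m)+4\sum_{m'\neq m}\Gamma_{m'}$. The expected
average error is therefore at most
\begin{equation}
2\nu+8M\frac Kd\,2^{n[H(A|BE)+2\zeta]}\leq2\nu+88L\,2^{-n\zeta}.
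\end{equation}
Fix unitaries that meet this bound and keep the $M$ messages with the smallest
errors. Each of these errors is at most twice the bound.
\end{proof}

We can now prove the direct part of Theorem~\ref{thm:main}. If $E_C(A:BF)>0$,
take any $R\in[0,E_C(A:BF))$, and otherwise take $R=0$. Apply
Proposition~\ref{prop:code} with $s=1$, $t=\lceil2^{nR}\rceil\leq|A|^n$, and
$\theta=\rho_{AE}^{\otimes n}$. The term $\beta_{t-1}(\theta)$ vanishes if
$R=0$, and it is otherwise exponentially small by Lemma~\ref{lem:beta}. The
protocol is thus secure against separable attacks, and its rate tends to
$R-H(A|BE)-5\zeta$ whenever this number is positive. By \eqref{eq:KW}, suitable
$R$ and $\zeta$ bring it arbitrarily close to \eqref{eq:main}.

For \eqref{eq:many}, choose $R$ in the same way from the smallest of the $p$
costs $E_C(A:\mathcal B_i^cF)$. Then \eqref{eq:universal} applies to all the
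states $\rho_{A\mathcal B_i}^{\otimes n}$ at once.

\section{Optimality for the data-hiding one-time pad}

The following is the converse of \cite{SWW}, written for a general channel
acting on Bob's laboratory.

\begin{lemma}\label{lem:conv}
Consider an $\varepsilon$-reliable protocol and a channel
$\mathcal L_{B^nE^n\to W}$. Suppose that some state $\sigma_{A'W}$ obeys
$\frac12\|\mathcal L(\omega^m)-\sigma_{A'W}\|_1\leq\delta$ for all $m$. Then
\begin{equation}
(1-\varepsilon-2\delta)\log_2M
\leq nI(A;BE)_\rho-I(A^n;W)_{\mathcal L(\rho^{\otimes n})}+3.
\end{equation}
\end{lemma}

\begin{proof}
Let the register $\hat M$ hold a uniformly random message. Fano's inequality
with data processing, and the continuity bound for conditional entropy
\cite{Win16}, give respectively
\begin{equation}
I(\hat M;A'B^nE^n)\geq(1-\varepsilon)\log_2M-1,\qquad
I(\hat M;A'W)\leq2\delta\log_2M+2. \label{eq:fano}
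\end{equation}
Dilate $\mathcal L$ to an isometry $B^nE^n\to WG$. The difference of the two
mutual informations in \eqref{eq:fano} is
\begin{equation}
I(\hat M;G|A'W)\leq I(\hat MA';G|W)\leq I(A^n;G|W)=nI(A;BE)-I(A^n;W).
\end{equation}
The first inequality is strong subadditivity. The second is data processing,
because $\hat MA'$ is the output of a channel on $A^n$.
\end{proof}

Suppose that a protocol is $\delta$-secure against one-way attacks, and let
$\cM_{E^n\to Y}$ be any measurement. For each $m$, the wiretapper can follow
$\cM$ with the optimal test between $\cM(\omega^m_{A'E^n})$ and
$\cM(\sigma_{A'E^n})$. By \eqref{eq:sec}, these states are within normalized
trace distance $\delta$. Lemma~\ref{lem:conv} therefore applies with $W=Y$, and
optimizing over $\cM$ gives
\begin{equation}
(1-\varepsilon-2\delta)\log_2M\leq nI(A;B|E)_\rho+D(A^n|E^n)_{\rho^{\otimes n}}+3.
\end{equation}
So the capacity against one-way attacks is at most \eqref{eq:main}. Since the
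three classes are nested, Theorem~\ref{thm:main} follows. Applying the same
bound to each $\mathcal B_i$ completes the proof of \eqref{eq:many}.

\section{A proof of Corollary~\ref{cor}}

(i) Discord is additive on separable states \cite{DW04}, and we recall the
argument. Write $\rho_{AE}=\sum_xp(x)\alpha^x_A\otimes\rho^x_E$, and keep the
labels in registers $X_i$. For any measurement $E^n\to Y$,
\begin{equation}
H(A^n|Y)=\sum_iH(A_i|YA^{i-1})\geq\sum_iH(A_i|YX^{i-1})
\geq n\min_{\cM_{E\to Y'}}H(A|Y').
\end{equation}
The first inequality holds because $A^{i-1}$ can be prepared from $X^{i-1}$.
The second holds because $(Y,X^{i-1})$ is the outcome of a measurement of
$E_i$, in which the other copies serve as an ancilla. Thus $D^\infty=D$. For an
ensemble, $I(A;E)$ is the Holevo information and $\max_\cM I(A;Y)$ is the
accessible information.

(ii) Discord vanishes exactly for states of the form
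$\sum_kX^k_A\otimes\proj k_E$, with $\{\ket k\}$ an orthonormal basis (see
\cite{Modi12}). If $D=0$, then $D^\infty=0$. Conversely, suppose that $D>0$, and
apply an informationally complete measurement $A\to X$. Its elements span all
operators on $A$. Hence the conditional states of $E$ have no common eigenbasis,
and $D(X|E)>0$. For a measurement with dilation $E^n\to YG$, we have
$I(A^n;E^n)-I(A^n;Y)=I(A^n;G|Y)$, which cannot increase under channels on $A^n$.
By part (i), $D^\infty(A|E)\geq D^\infty(X|E)=D(X|E)>0$.

(iii) For these channels, the Choi state is the same whichever half of the
maximally entangled state passes through $\cN$. Let it be the $A$ half. A
measurement of $E^n$ then prepares an input ensemble for $\cN^{\otimes n}$, so
$I(A^n;Y)$ is at most the Holevo information of $\cN^{\otimes n}$. By King's
theorems \cite{King}, the latter is $n$ times the classical capacity, and it is
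attained by a uniformly weighted product orthonormal basis. Measuring in the
conjugate basis prepares this ensemble. Finally, $I(A;E)$ is the
entanglement-assisted capacity, because covariance makes the maximally entangled
input optimal \cite{W15book}.

\section{A proof of the coding theorem for a noisy channel}

For achievability in Theorem~\ref{thm:channel}, Alice sends the $S$ systems of
$\phi_{AS}^{\otimes n}$ through the channel and uses Theorem~\ref{thm:main}. The
converse must handle inputs that are correlated across channel uses.

Dilate $\cN$ to an isometry $S\to BEF$. For a measurement $\cM$ of $E^k$ with
dilation $E^k\to YG$, and an input state $\tau$ of $S^k$ purified by $A$, define
\begin{equation}
f_\cM(\tau)\equiv H(B^kG|Y)+H(B^kG|F^k)=I(A;B^kE^k)-I(A;Y).
\end{equation}
The first form shows that $f_\cM$ is concave. The second shows, by
\cite{Win16}, that for fixed $k$ it is bounded and continuous uniformly in
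$\cM$. For a state $\tau$ of $S$, put
$c_k(\tau)=\frac1k\min_\cM f_\cM(\tau^{\otimes k})$. These functions are
continuous, and along $k=2^j$ they decrease to the function maximized in
Theorem~\ref{thm:channel}. The sets
$\{\tau:c_{2^j}(\tau)\geq\inf_i\max c_{2^i}\}$ are nonempty, compact, and nested,
so they have a common point. The maximum in the theorem is therefore attained,
and it equals $\inf_j\max c_{2^j}$. It suffices to show that every achievable
rate $R$ obeys $R\leq\max c_k$ for each $k$.

Take protocols of rate $R$ with $\varepsilon,\delta\to0$. Let $\bar\tau_n$ be the
input state of $S^n$, averaged over messages and over permutations of the $n$
systems. Along a subsequence, the marginals of $\bar\tau_n$ on $j$ systems
converge for every $j$. By the quantum de Finetti theorem \cite{CFS02}, the
limits are $\int\tau^{\otimes j}\,d\mu(\tau)$ for one probability measure $\mu$.

Fix $k$ and $\zeta>0$. State tomography provides an integer $l$ and a
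measurement of $S^l$, with outcomes $z$ in a finite set $\mathcal Z$ and
estimates $\tau_z$, such that
\begin{equation}
\sum_zp(z|\tau^{\otimes l})\,\|\tau^{\otimes k}-\tau_z^{\otimes k}\|_1\leq\zeta
\quad\text{for all }\tau. \label{eq:tomo}
\end{equation}
Let $\cM_z$ attain the minimum in $c_k(\tau_z)$.

Fix an ordering of the $n$ inputs, and consider the following thought
experiment. The first $l$ inputs are measured, with outcome $Z$. The next $Nk$
inputs, where $N=\lfloor(n-l)/k\rfloor$, pass through the channel in $N$ blocks
and produce $\tilde B\tilde E\tilde F$. The rest are discarded. The marginal on
$\hat MA'\tilde B\tilde E$ is the same as in the actual protocol. Below, $O(1)$
denotes terms bounded independently of $n$ and of the ordering.

Dropping fewer than $l+k$ outputs changes a mutual information by $O(1)$, and so
does conditioning on $Z$. Let $Y_z$ be the outcome of $\cM_z^{\otimes N}$ on
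$\tilde E$. For each fixed $z$, this measurement is available to a one-way
attack. The bounds \eqref{eq:fano} thus give
\begin{equation}
I(\hat M;A'\tilde B\tilde E|Z)\geq(1-\varepsilon)\log_2M-O(1),\qquad
p(z)I(\hat M;A'Y_z|Z=z)\leq I(\hat M;A'Y_z|Z)\leq2\delta\log_2M+O(1).
\end{equation}
Condition on $Z=z$ and dilate $\cM_z^{\otimes N}$ to $\tilde E\to Y_z\tilde G$.
Then
\begin{align}
I(\hat M;A'\tilde B\tilde E)-I(\hat M;A'Y_z)
&=H(\tilde B\tilde G|A'Y_z)-H(\tilde B\tilde G|\hat MA'Y_z)\\
&\leq H(\tilde B\tilde G|Y_z)+H(\tilde B\tilde G|\tilde F)
\leq\sum_{j=1}^Nf_{\cM_z}(\tau_{j|z}),
\end{align}
where $\tau_{j|z}$ is the conditional input of block $j$. We used strong
subadditivity, weak monotonicity, and subadditivity of conditional entropy.

Average over $z$ and over all orderings. By concavity,
\begin{equation}
(1-\varepsilon-2|\mathcal Z|\delta)\log_2M
\leq N\sum_z\bar p(z)f_{\cM_z}(\bar\tau_{n|z})+O(1),
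\end{equation}
where $\bar p(z)\bar\tau_{n|z}$ is the unnormalized state of $k$ systems of
$\bar\tau_n$ after the outcome $z$ on $l$ others. Along the subsequence it
converges to $\int p(z|\tau^{\otimes l})\tau^{\otimes k}d\mu(\tau)$. Hence
\eqref{eq:tomo} gives
$\limsup_n\sum_z\bar p(z)\|\bar\tau_{n|z}-\tau_z^{\otimes k}\|_1\leq\zeta$. Divide
by $n$, let $n\to\infty$, and then let $\zeta\to0$. Since the functions $f_\cM$
are bounded and continuous uniformly in $\cM$, we obtain $R\leq\max c_k$. This
proves Theorem~\ref{thm:channel}.

We now check the remarks after the theorem, in which $B$ is trivial. The Choi
state has zero discord exactly when all outputs of $\cN$ commute, and in that
case every $\cN(\phi)$ has zero discord. Corollary~\ref{cor}(ii) then gives the
criterion for positivity. For an entanglement-breaking channel, every
$\cN(\phi)$ is separable and Corollary~\ref{cor}(i) applies. For a depolarizing
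channel, let $\cM$ measure in a fixed orthonormal basis. Unitary covariance and
concavity give $c_1(\tau)\leq\int f_\cM(U\tau U^\dagger)\,dU\leq f_\cM(\pi)$,
which is the value achieved in Corollary~\ref{cor}(iii).

\section{A proof of the coding theorem for limited quantum communication and
scrambling}

For Theorem~\ref{thm:Q}(i), a $Q$-limited attack is an $s$-measurement with
$s=2^{\lfloor nQ\rfloor}$. With this $s$, the direct part of
Theorem~\ref{thm:main} achieves $I(A;B|E)+D^\infty(A|E)-Q$ whenever this number
is positive. The rate $I(A;B|E)$ is achievable against all measurements
\cite{SWW}.

For achievability in part (ii), project $\psi_{ABE}^{\otimes n}$ onto typical
subspaces $\tilde B\subseteq B^n$ and $\tilde E\subseteq E^n$, of dimensions at
most $2^{n[H(B)+\zeta]}$ and $2^{n[H(E)+\zeta]}$. After normalization, we obtain
a state $\theta_{A^n\tilde B\tilde E}$ exponentially close to
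$\psi^{\otimes n}$. It suffices to prove security for $\theta$, and so we may
compress each attack to $A'\tilde B\tilde E$. This does not increase Schmidt
ranks. A vector of Schmidt rank $r$ across $A'\tilde B:\tilde E$ has Schmidt
rank at most $r|\tilde B|$ across $A':\tilde B\tilde E$, and likewise with $B$
and $E$ interchanged. Both kinds of attack are therefore $s$-measurements on
$A':\tilde B\tilde E$, with
\begin{equation}
s=2^{\lfloor nQ\rfloor}\max\{|\tilde B|,|\tilde E|\}.
\end{equation}
Apply Proposition~\ref{prop:code} with this $s$, with $t=1$, and with
$E'=\tilde B\tilde E$. Since $\beta_0=0$ and $H(A|BE)=-H(A)$, every rate below
\eqref{eq:scr} is achievable.

For the converse, we use assisted entanglement to concentrate information in
one laboratory, as in \cite{SLA15}. Assume that $H(B)\geq H(E)$, and give the
ciphertext to Bob. He and Eve spend their quantum communication on sharing
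$\lfloor nQ\rfloor$ Bell pairs $B_0E_0$. For a pure tripartite state, the
asymptotic entanglement of assistance between two parties is the smaller of
their entropies \cite{SVW05}. Apply this fact to blocks of $k$ copies of $\psi$
with $\lfloor kQ\rfloor$ Bell pairs, and let $k$ grow slowly. We obtain a
rank-one measurement $E^nE_0\to Y$ that leaves $A^n:B^nB_0$ in pure states with
average entanglement
\begin{equation}
\sum_yp(y)H(A^n)_y\geq n\min\{H(A),H(B)+Q\}-o(n).
\end{equation}
For $W=B^nB_0Y$, purity gives $I(A^n;W)=nH(A)+\sum_yp(y)H(A^n)_y$. After
receiving $Y$, Bob can perform any measurement of $A'W$, so
Lemma~\ref{lem:conv} applies. Using $I(A;BE)=2H(A)$, it yields
\begin{equation}
(1-\varepsilon-2\delta)\log_2M\leq n\big[H(A)-\min\{H(A),H(B)+Q\}\big]+o(n).
\end{equation}
The expression in brackets is \eqref{eq:scr}, which completes the proof.

\end{document}
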